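# Graphical Gaussian Processes Observed with a Nugget: Smoothness Decides Robustness to the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Gaussian processes make multivariate Matérn likelihoods tractable by stitching the variables together along a decomposable graph. If the process itself is observed, the stitched likelihood gives unbiased estimating equations for the marginal and edge parameters even when the graph is wrong. In applications the process is latent and is observed with a nugget. We determine exactly when robustness to the graph survives, under fixed-domain asymptotics with irregular and misaligned designs. Likelihood and Bayesian estimators are consistent if, at each vertex, the neighbours that are no smoother than that vertex are pairwise adjacent. For distinct smoothness parameters, this says that smoothness gives a perfect elimination ordering. Otherwise the estimators are inconsistent for almost every true coefficient matrix, however small the nugget. The nugget replaces the log-determinant criterion of covariance selection by a matrix power divergence, from which we derive the bias and show that independent fields can be estimated as strongly correlated. Stitching the observed responses instead is consistent for every decomposable graph and every smoothness.

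## 1. Introduction

Measurements of many variables over one region are commonly analysed, after removal of trends, with the model

$$y_i(s)=w_i(s)+\epsilon_i(s),\qquad s\in\mathcal S_i\subset\mathcal D\subset\mathbb R^d,\quad i\in\mathcal V=\{1,\dots,q\}.\tag{1}$$

Here $w=(w_1,\dots,w_q)^{\mathrm T}$ is a centred multivariate Gaussian process (GP), and the errors $\epsilon_i(s)\sim N(0,\tau_i^2)$ are independent of each other and of $w$. The variance $\tau_i^2$ is the nugget. The multivariate Matérn family (Gneiting et al., 2010; Apanasovich et al., 2012) gives each $w_i$ its own smoothness $\nu_i$, but its likelihood is impractical for large $q$.

Dey et al. (2022) addressed this with graphical Gaussian processes (GGPs). Their *stitching* construction applies covariance selection (Dempster, 1972) on a set of knots. It retains the Matérn marginals and the cross-covariances on the edges of a graph, and imposes conditional independence elsewhere.

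A sparse graph is rarely exactly right, so their Proposition 1 is important. It states that, for a decomposable graph, the score equations of the retained parameters are unbiased under a full multivariate Matérn truth. That proposition concerns the likelihood of $w$, whereas their principal implementation places the GGP on the latent process in (1). They observe that $y$ is then no longer a GGP, and propose a *response model* as a computational alternative. In their simulations both versions appear robust.

Does the latent model still estimate the edge parameters when the graph is wrong? One might expect so, since dense sampling reveals each $w_i$ with vanishing error. We show that the answer is decided by how the smoothness parameters are arranged on the graph. Estimation is consistent for every truth precisely when no vertex has two non-adjacent neighbours that are both at most as smooth as itself. With a common smoothness, the only connected graph with this property is the complete graph. We also quantify the bias, and prove that stitching the observed responses removes it.

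Fixed-domain likelihood theory with a nugget was developed for correctly specified models by Chen et al. (2000) and Tang et al. (2021), and recently for general designs in arXiv:2612.19977. The frequency above which noise hides a field is familiar from that work. For $d=1$, fractional matrix powers appear in the information bounds of Bibinger et al. (2014) and Holtz (2018). Simas and Wallin (2026) allow misspecification that preserves the leading spectral tail, whereas a wrong graph changes that tail. Peruzzi (2026) and Chen et al. (2026) obtain process-level conditional independence without knots, and our criterion also covers such models when the graph is fixed. To our knowledge, the effect of a nugget on robustness to the graph has not been characterized.

## 2. Method

### 2.1. The latent graphical Matérn likelihood

Let the $\nu_i>0$ be known and put $\alpha_i=\nu_i+d/2$. We use the cross-covariances $C_{ij}(s,s')=(2\pi)^{-d}\int e^{\iota\omega^{\mathrm T}(s-s')}f_{ij}(\omega)\,d\omega$, where

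$$f_{ij}(\omega)=b_{ij}\,(\phi_{ij}^2+|\omega|^2)^{-(\alpha_i+\alpha_j)/2}.\tag{2}$$

This family contains the parsimonious Matérn and the specification implemented by Dey et al. (2022). The coefficient $b_{ij}$ is a known multiple of the microergodic product $C_{ij}(s,s)\phi_{ij}^{\nu_i+\nu_j}$, and $r_{ij}=b_{ij}/(b_{ii}b_{jj})^{1/2}$ is the high-frequency correlation.

The data follow (1) with nuggets $(\tau_i^0)^2>0$ and a valid covariance (2) whose coefficient matrix $B^0=(b_{ij}^0)$ is positive definite (p.d.). No graph is imposed on the truth. Every p.d. $B^0$ is possible, for example with a common decay $\phi$.

The working model uses a decomposable graph $\mathcal G=(\mathcal V,E)$, with cliques $K$ and separators $S$ from a perfect sequence. Let $\bar E$ consist of the edges and the pairs $(i,i)$. Given entries or blocks $X_{ij}$, $(i,j)\in\bar E$, with p.d. clique submatrices, their *covariance selection* is the unique p.d. completion whose inverse vanishes outside $\bar E$. That inverse is

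$$\sum_K[X_{KK}^{-1}]-\sum_S[X_{SS}^{-1}],\tag{3}$$

where brackets denote padding by zeros (Lauritzen, 1996, Ch. 5). We write $\tilde B=\tilde B(b)$ for the covariance selection of $b=(b_{ij})_{\bar E}$. The target of estimation is $b^0=(b^0_{ij})_{\bar E}$.

Let $\mathcal L\supseteq\bigcup_i\mathcal S_i$ be any finite set of knots. The *latent model* is (1) with $w(\mathcal L)\sim N(0,M)$, where $M$ is the covariance selection of the blocks $C_{ij}(\mathcal L,\mathcal L)$. Its parameter is $\theta=(b,\phi,\tau)$, and $\ell(\theta)$ denotes minus twice the log-likelihood of the observed responses. The sites and knots depend on an index $n\to\infty$.

**Assumption 1.** The domain $\mathcal D$ is bounded and open, with a boundary of measure zero. There are positive continuous functions $p_i$ on $\bar{\mathcal D}$ and grids of mesh $h=h_n$, with $h\,n^{1/(2\alpha_i)}\to0$ for all $i$, such that:

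- every grid cube contains at most $cnh^d$ points of $\mathcal S_i$, for a constant $c$;
- uniformly over grid cubes $\mathcal Q\subset\mathcal D$, that number of points is $\{1+o(1)\}\,n\int_{\mathcal Q}p_i$.

Taking $h=n^{-a}$ with $\max_i(2\alpha_i)^{-1}<a<1/d$ shows that this holds for lattices, and almost surely for independently sampled sites with such densities. The sets $\mathcal S_i$ may overlap in any way.

**Assumption 2.** The parameter set $\Theta=\mathcal B\times\Phi\times\mathcal T$ is compact, and all $\phi_{ij}$ and $\tau_i$ are positive on it. For each $\theta\in\Theta$, the clique submatrices of $b$ and of $\{f_{ij}(\omega)\}$, $\omega\in\mathbb R^d$, are p.d. The values $b^0$ and $\tau^0$ are interior to $\mathcal B$ and $\mathcal T$.

The set $\Phi$ need not contain the true decays. We consider three procedures.

- The *joint estimator* minimizes $\ell$ over $\Theta$.
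- A *two-stage estimator* fixes $(b_{ii},\tau_i)$ at consistent preliminary estimates, such as univariate fits, chooses $\phi\in\Phi$ in any way, and minimizes $\ell$ over the edge coefficients.
- The *posterior* uses any prior on $\Phi$ and, independently, a prior density on $\mathcal B\times\mathcal T$ bounded away from zero and infinity.

Both assumptions hold throughout. Proofs are in the Supplementary Materials.

### 2.2. Expansion of the likelihood

Group the variables into levels $V_1,V_2,\dots$ of equal smoothness $\nu_{(1)}<\nu_{(2)}<\cdots$, and put

$$W_k=V_1\cup\dots\cup V_k,\qquad U_k=W_k\setminus V_k,\qquad \gamma_k=\frac d{2\nu_{(k)}+d}.$$

We drop the subscript $k$ when the level is fixed. Define

$$Z=(-\tilde B_{VU}\tilde B_{UU}^{-1},\ I),\qquad \Delta(x)=\operatorname{diag}\{p_i(x)^{1/2}/\tau_i^0\}_{i\in V},$$

$$H=\Delta Z\tilde B_{WW}Z^{\mathrm T}\Delta,\qquad H^0=\Delta ZB^0_{WW}Z^{\mathrm T}\Delta,$$

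with $Z=I$ when $k=1$. The matrix $Z$ forms the residuals of the working regression of level $k$ on the rougher variables. Thus $H$ and $H^0$ are the scaled working and true covariances of those residuals. Let

$$J_k(b)=\int_{\mathcal D}\operatorname{tr}\{(1-\gamma_k)H^{\gamma_k}+\gamma_kH^{\gamma_k-1}H^0\}\,dx.\tag{4}$$

**Theorem 1.** *There are statistics $c_n$ and $\bar\tau_i^2$, with $\bar\tau_i\to\tau_i^0$ in probability, such that*

$$\ell(\theta)=c_n+\sum_i|\mathcal S_i|\Big(\log\tau_i^2+\frac{\bar\tau_i^2}{\tau_i^2}\Big)+\sum_kn^{\gamma_k}Q_{k,n}(\theta),\tag{5}$$

*where:*

*(a) $Q_{k,n}$ depends on $\theta$ only through $\tau$ and the working law of $(w_i)_{i\in W_k}$ at the data sites;*

*(b) $\sup_\Theta|Q_{k,n}(\theta)-Q_k(b,\tau)|\to0$ in probability, for a continuous function $Q_k$;*

*(c) $Q_k(b,\tau^0)=\kappa_kJ_k(b)+\text{constant}$, with $\kappa_k>0$.*

Multiplying all the true nuggets by a common factor only multiplies $J_k$ by a constant. Its minimizers therefore do not move as the nuggets shrink.

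**Corollary 1.** *The distance from the joint estimator $\hat b$ to the set of minimizers of $J_1$ on $\mathcal B$ tends to zero in probability.*

## 3. Robustness of latent graphical Matérn Gaussian processes

### 3.1. Perfect smoothness

**Definition 1.** The smoothness vector $\nu$ is *perfect* for $\mathcal G$ if, for every vertex $j$, the neighbours $i$ of $j$ with $\nu_i\le\nu_j$ are pairwise adjacent.

When the $\nu_i$ are distinct, this says that removing vertices from smoothest to roughest is a perfect elimination ordering. When they are all equal, it says that $\mathcal G$ is a disjoint union of complete graphs. Our main result follows.

**Theorem 2.** *Let $\hat b$ be the joint estimator or a two-stage estimator in the latent model.*

*(a) If $\nu$ is perfect for $\mathcal G$, then for every truth $\hat b\to b^0$ in probability. The posterior probability of every neighbourhood of $b^0$ tends to one in probability.*

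*(b) If $\nu$ is not perfect for $\mathcal G$, then for all $B^0$ outside a relatively closed Lebesgue-null subset of the p.d. matrices, there is an $\varepsilon>0$ such that*

$$\operatorname{pr}(|\hat b-b^0|\le\varepsilon)\to0,\qquad \operatorname{pr}(|b-b^0|\le\varepsilon\mid y)\to0\ \text{ in probability}.$$

The following picture explains the criterion. Variable $i$ is visible above its noise up to frequencies of order $n^{1/(2\nu_i+d)}$. Near that frequency, rougher variables are effectively observed exactly and smoother ones are effectively missing. The nugget thus creates, in the frequency domain, a monotone missing-data pattern of the kind studied by Anderson (1957). If a vertex fades no later than two non-adjacent neighbours, the likelihood uses it as a hidden factor to explain dependence that the graph omits.

### 3.2. Size of the bias

The error can be gross. Take the path $1-2-3$ with $\nu_1=\nu_3<\nu_2$, and suppose that $\mathcal B$ contains a point at which $\tilde B$ and $B^0$ agree on $\{1,3\}$. By (S7) below, these points are exactly the minimizers of $J_1$. Since $\tilde B_{13}=b_{12}b_{23}/b_{22}$, Corollary 1 gives

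$$\hat r_{12}\,\hat r_{23}\to r^0_{13}\quad\text{in probability}.$$

If $w_2$ is independent of $(w_1,w_3)$ and $r^0_{13}=0.8$, both true edge correlations are zero. Yet both estimates are at least $0.8-o_p(1)$ in absolute value.

Call the problem *balanced* if neither $\nu_i$ nor $p_i/(\tau_i^0)^2$ depends on $i$. Minimizing $J_1$ is then equivalent to minimizing $d_\gamma(B^0\|\tilde B)$, where

$$d_\gamma(X^0\|X)=\operatorname{tr}\{(1-\gamma)X^\gamma+\gamma X^{\gamma-1}X^0-(X^0)^\gamma\},\qquad\gamma=\frac d{2\nu+d}.\tag{6}$$

This is the Bregman matrix divergence of $-\operatorname{tr}X^\gamma$ (Dhillon and Tropp, 2007). As $\gamma\to0$, $d_\gamma/\gamma$ tends to twice the Gaussian Kullback–Leibler divergence, whose minimizer preserves the entries on $\bar E$. For $\gamma>0$ they move as follows.

**Corollary 2.** *In a balanced problem, let $B^0$ have unit diagonal and off-diagonal entries of size $O(\varepsilon)$. Let $\mathcal B$ be fixed, with the identity in its interior. For small $\varepsilon$, the joint estimator converges in probability to a point $b^\dagger$ with $b^\dagger_{ii}=1+O(\varepsilon^3)$ and*

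$$b^\dagger_{ij}=b^0_{ij}+\frac d{2(2\nu+d)}\sum_lb^0_{il}\,b^0_{jl}+O(\varepsilon^3),\qquad(i,j)\in E,\tag{7}$$

*where the sum is over the vertices $l\notin\{i,j\}$ adjacent to exactly one of $i$ and $j$.*

## 4. Extensions

### 4.1. Factor graphs with many variables

The number of terms in (7) grows with the degrees of the graph. The next result shows the effect for a star, which is the graph of a one-factor model. Here the hub is one of the measured variables.

**Proposition 1.** *Consider a balanced problem with $\nu<d/2$ on the star with hub $1$. Let $B^0$ have unit diagonal, with $b^0_{1i}=0$ and $b^0_{ij}=\rho\in(0,1)$ for distinct leaves $i,j$. Suppose that the $b_{ii}$ are bounded above on $\mathcal B$ uniformly in $q$, and that $\mathcal B$ contains the point with unit diagonal and all edge coefficients equal to $\rho^{1/2}$. Then the correlations at any minimizer $b^\dagger$ of $J_1$ satisfy*

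$$\min_{\pm}\ \frac1{q-1}\sum_{i=2}^q(r^\dagger_{1i}\pm\rho^{1/2})^2\to0\qquad(q\to\infty).$$

A hub that is independent of all the leaves is therefore fitted as their common factor. The exponential covariance in the plane is covered.

### 4.2. Spatial time-series

Dey et al. (2022) model a spatial time-series by treating times as variables on a path. The smoothness is perfect for a path exactly when it decreases strictly to its minimum, attains that minimum at one or two consecutive times, and then increases strictly. Either monotone part may be absent. Constant smoothness fails for three or more times. In a balanced problem with $\nu=1/2$ and $d=2$, the leading bias (7) on an interior edge is

$$\tfrac13\,(b^0_{t-1,t}\,b^0_{t-1,t+1}+b^0_{t,t+2}\,b^0_{t+1,t+2}).$$

Their misspecified experiments with a nugget, Sets 2B and 3B, use a path with common smoothness and so fall under Theorem 2(b). The size of the bias depends on the entries of $B^0$ off the path. It is zero when $(B^0)^{-1}$ is tridiagonal, so the small errors reported there do not conflict with the theorem.

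### 4.3. Models without knots and non-decomposable graphs

For an arbitrary graph, let the working spectral density at each $\omega$ be the covariance selection of $\{f_{ij}(\omega)\}_{\bar E}$. With (2), this is the optimal GGP in Theorem 1 of Dey et al. (2022). With

$$f_{ij}(\omega)=b_{ij}(\phi_i^2+|\omega|^2)^{-\alpha_i/2}(\phi_j^2+|\omega|^2)^{-\alpha_j/2},$$

it is the Matérn case of the sparse spectral model of Chen et al. (2026), with a fixed graph. In Assumption 2, we now require that $b$ and $\{f_{ij}(\omega)\}$ have p.d. completions.

**Proposition 2.** *Theorems 1 and 2 hold for both of these latent models on every graph.*

The smoothest vertex of a chordless cycle of length at least four violates Definition 1. On a non-decomposable graph, these models are therefore inconsistent for almost every $B^0$, whatever the smoothness.

### 4.4. Response model

Return to a decomposable graph. For a complete set $A$, let $\ell_A$ be minus twice the exact Matérn-plus-nugget log-likelihood of $\{y_i(\mathcal S_i)\}_{i\in A}$. Put

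$$\ell^{\mathrm R}(\theta)=\sum_K\ell_K(\theta)-\sum_S\ell_S(\theta).\tag{8}$$

This corresponds to a Gaussian density, obtained by covariance selection on the observed responses. When all $\mathcal S_i=\mathcal L$, it is the response model of Dey et al. (2022). For misaligned data, it stitches each variable at its own sites and imputes nothing. Only clique-sized matrices are needed.

**Theorem 3.** *With $\ell^{\mathrm R}$ in place of $\ell$, the conclusions of Theorem 2(a) hold for every decomposable graph and every $\nu$.*

## 5. Discussion

The choice between latent and response stitching affects what is estimated, as well as how it is computed. If the graph is a computational device and the edge parameters are to be interpreted, (8) is consistent without any condition on smoothness. The latent model has the same guarantee exactly under Definition 1, which can be checked before fitting.

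We have taken the mean to be zero and the smoothness to be known. We have not derived convergence rates, studied prediction, or treated the version of the response model that imputes missing responses. All limits in $n$ are taken with $q$ fixed.

# Supplementary Materials

## S1. Auxiliary results

Constants $c$ do not depend on $n$ or $\theta$. Let $\|\cdot\|$ be the norm of $L^2=L^2(\mathbb R^d)$, or the operator norm, and let $\Lambda^a$ be the Fourier multiplier $(1+|\omega|^2)^{a/2}$.

Since $\alpha_i>d/2$, there are real $g_{i,s}\in L^2$ with $(\Lambda^{-\alpha_i}u)(s)=\langle g_{i,s},u\rangle$. They are linearly independent for distinct $s$. Define

$$G_iu=\{(\Lambda^{-\alpha_i}u)(s)\}_{s\in\mathcal S_i},\qquad T_i=G_i^*G_i,\qquad Y_i=\{T_i(I+T_i)^{-1}\}^{1/2},$$

and let $P_i$ be the orthogonal projection onto the span of $\{g_{i,s}:s\in\mathcal L\}$.

**Lemma S1.** *Fix $i$, $x\in\mathcal D$ and $\varepsilon\in(0,1)$. There are a ball $O$ centred at $x$ and a constant $c$ such that, for large $n$ and all $u\in L^2$,*

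$$(1-\varepsilon)\{np_i(x)\}^{1/2}\|\Lambda^{-\alpha_i}u\|_{L^2(O)}\le|G_iu|+c\,n^{1/2}h^{\alpha_i}\|u\|.$$

*Proof.* Put $v=\Lambda^{-\alpha_i}u$. Merge the grid cubes into cubes $\mathcal Q$ of side $h'=ah$, for a fixed integer $a$.

On the unit cube, the uniform distance from a function to the polynomials of degree less than $\alpha_i$ is at most a constant times its Sobolev seminorm of order $\alpha_i$. This follows from Sobolev embedding and the Bramble–Hilbert lemma, including its fractional version (Dupont and Scott, 1980). Rescaling and summing the squared seminorms gives polynomials $\pi_{\mathcal Q}$ with

$$h'^d\sum_{\mathcal Q}\sup_{\mathcal Q}|v-\pi_{\mathcal Q}|^2\le c\,h'^{2\alpha_i}\|u\|^2.\tag{S1}$$

For any such polynomial, equivalence of norms shows that $|\pi|^2$ varies over a subcube of side $h$ by at most $c/a$ times its mean over $\mathcal Q$. Take $a$ large and $O$ small. Assumption 1 then gives

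$$\sum_{s\in\mathcal S_i\cap\mathcal Q}|\pi_{\mathcal Q}(s)|^2\ge(1-\varepsilon)^2np_i(x)\int_{\mathcal Q}|\pi_{\mathcal Q}|^2$$

for large $n$ and all $\mathcal Q$ meeting $O$. Sum over these cubes and take square roots. By (S1) and the upper bound on the counts, replacing the piecewise polynomial by $v$ changes either side by at most $cn^{1/2}h^{\alpha_i}\|u\|$. ∎

We evaluate traces with wave packets, as in the classical coherent-state proof of Weyl's law (Lieb and Loss, 2001, Ch. 12). Fix a level $k$, and put $\alpha=\nu_{(k)}+d/2$, $\lambda=n^{1/(2\alpha)}$ and $N=\lambda^d=n^{\gamma_k}$. Choose a Schwartz function $\chi$ with $\|\chi\|=1$ and with $\hat\chi$ supported in the unit ball. Set

$$e(s)=e_{x,\xi}(s)=\lambda^{d/4}\chi\{\lambda^{1/2}(s-x)\}\exp(\iota\lambda\xi^{\mathrm T}s),\qquad d\mu=(2\pi)^{-d}dx\,d\xi.$$

By Plancherel's theorem, every trace-class operator $X$ satisfies

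$$N^{-1}\operatorname{tr}X=\int_{\mathbb R^{2d}}\langle e,Xe\rangle\,d\mu.\tag{S2}$$

For $x\in\mathcal D$ and $\xi\ne0$, put $t_i=p_i(x)|\xi|^{-2\alpha}$ if $i\in V$, and $t_i=\infty$ if $i\in U$.

**Lemma S2.** *For fixed $x\in\mathcal D$ and $\xi\ne0$:*

*(a) $\|P_ie-e\|\to0$ for every $i\in\mathcal V$;*

*(b) $\|\psi(T_i)e-\psi(t_i)e\|\to0$ for $i\in W$ and every continuous real function $\psi$ on $[0,\infty]$.*

*Moreover:*

*(c) for $i\in V$, $\|Y_ie\|^2\to1_{\mathcal D}(x)\,t_i/(1+t_i)$ in $L^1(\mu)$. In particular, $\operatorname{tr}Y_i^2=O(N)$.*

*Proof.* The function $\Lambda^ae$ equals $|\lambda\xi|^a$ times the packet in which $\chi$ is replaced by $\chi_{n,\xi}$, where

$$\hat\chi_{n,\xi}(\eta)=|\lambda\xi|^{-a}(1+|\lambda\xi+\lambda^{1/2}\eta|^2)^{a/2}\hat\chi(\eta).\tag{S3}$$

For fixed $a$, the functions $\chi_{n,\xi}$ with $|\xi|\ge2\lambda^{-1/2}$ are bounded in every Schwartz seminorm. For fixed $\xi\ne0$ they converge to $\chi$ in those seminorms.

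Consequently $\|\Lambda^{\alpha_i}e\|\sim|\lambda\xi|^{\alpha_i}$, while the norm of $\Lambda^{\alpha_i}e$ outside $O$ tends to zero. Write $\langle e,u\rangle=\langle\Lambda^{\alpha_i}e,\Lambda^{-\alpha_i}u\rangle$, and use Lemma S1 and $\lambda h\to0$. Uniformly in $u$,

$$|\langle e,u\rangle|\le\varrho_n|G_iu|+o(1)\|u\|,\qquad\varrho_n^2\sim\frac{|\lambda\xi|^{2\alpha_i}}{(1-\varepsilon)^2np_i(x)}.\tag{S4}$$

For $u=e-P_ie$ we have $G_iu=0$ and $\langle e,u\rangle=\|u\|^2$. This proves (a).

Next let $i\in V$. Since $h\lambda^{1/2}\to0$, (S3) and Assumption 1 express $|G_ie|^2$ as $|\xi|^{-2\alpha}$ times a Riemann sum. Hence $|G_ie|^2\to t_i$. For every $l$, every $x\in\mathbb R^d$ and $|\xi|\ge2\lambda^{-1/2}$, they also give

$$|G_ie|^2\le c_l\,|\xi|^{-2\alpha}\{1+\lambda^{1/2}\operatorname{dist}(x,\mathcal D)\}^{-l}.\tag{S5}$$

To prove (b), let $\sigma$ be a weak limit point, on $[0,\infty]$, of the spectral measures of $T_i$ at the unit vectors $e$. For $z>0$ take $u=(I+zT_i)^{-1}e$, so that $\langle e,u\rangle=\|u\|^2+z|G_iu|^2$. By (S4) and the Cauchy–Schwarz inequality, $\langle e,u\rangle\le\varrho_n^2/z+o(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ yields

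$$\int\frac z{1+zt}\,d\sigma(t)\le\frac1{t_i}.$$

If $i\in U$, this forces $\sigma$ to be the point mass at infinity. If $i\in V$, letting $z\to\infty$ gives $\int t^{-1}d\sigma\le1/t_i$, while $|G_ie|^2\to t_i$ gives $\int t\,d\sigma\le t_i$. Thus $\int(t/t_i+t_i/t)\,d\sigma\le2$, and $\sigma$ is the point mass at $t_i$. Integrating $|\psi-\psi(t_i)|^2$ proves (b).

For (c), note that $\|Y_ie\|^2\le\min(1,|G_ie|^2)$. On $|\xi|\ge2\lambda^{-1/2}$, the bound (S5) with $l>2\alpha$ supplies an integrable majorant and gives the limit zero for $x\notin\bar{\mathcal D}$. Part (b) gives the limit for $x\in\mathcal D$, so dominated convergence applies.

On $|\xi|<2\lambda^{-1/2}$, derivatives of order $j$ of $(1+|\lambda\xi+\lambda^{1/2}\eta|^2)^{-\alpha/2}\hat\chi(\eta)$ are $O(\lambda^{j/2})$. Integration by parts gives $|\Lambda^{-\alpha}e(s)|\le c_l\lambda^{d/4}(1+|s-x|)^{-l}$. Hence $|G_ie|^2\le c_ln^2(1+|x|)^{-2l}$. This region contributes $O(\lambda^{-d/2}n^{d/l})$, which tends to zero for large $l$. ∎

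Say that a norm-bounded sequence of operators $X_n$ has *symbol* $\sigma(x,\xi)$ if $\|X_ne-\sigma e\|\to0$ for all $x\in\mathcal D$ and $\xi\ne0$. For operator matrices, symbols are defined entrywise. Symbols respect sums and products. They also respect inverses when $\|X_n^{-1}\|$ is bounded, since that bound makes the symbol matrix invertible. Write $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

**Lemma S3.** *If $i\in V$, $X_n$ has symbol $\sigma$, and $\|X_n\|_{\mathrm{HS}}^2=O(N)$, then*

$$N^{-1}\operatorname{tr}(Y_iX_n)\to\int_{\mathcal D\times\mathbb R^d}\{t_i/(1+t_i)\}^{1/2}\sigma\,d\mu.$$

*Proof.* The integrand $\langle Y_ie,X_ne\rangle$ in (S2) converges boundedly on $\mathcal D\times\{0<|\xi|\le a\}$. Also $\int\|X_ne\|^2d\mu=O(1)$, so $\sigma$ is square-integrable by Fatou's lemma. By the Cauchy–Schwarz inequality and Lemma S2(c), the integral over the complement vanishes as $n\to\infty$ and then $a\to\infty$. ∎

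The next lemma is the standard collapsibility property (Asmussen and Edwards, 1983).

**Lemma S4.** *Suppose that no chordless path with at least two edges has its ends in $A$ and its interior outside $A$. Then the $A\times A$ block of a covariance selection on $\mathcal G$ is the covariance selection on the induced graph $\mathcal G_A$.*

*Proof.* The inverse of that block is a Schur complement of the full inverse. Its entry at a non-adjacent pair can be nonzero only if both vertices have neighbours in one component of $\mathcal V\setminus A$. A shortest path between them through that component would be chordless. The entry is therefore zero, and uniqueness of covariance selection applies. ∎

Write $b_{[k]}$ for the coordinates of $b$ with both indices in $W_k$, with $b_{[0]}$ empty.

**Lemma S5.** *Let a criterion have the form (5), with the uniform convergence in Theorem 1(b). Then its joint estimator and posterior are consistent for $\tau$. Suppose also that, for every $k$:*

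*(i) $Q_{k,n}$ depends on $b$ only through $b_{[k]}$;*

*(ii) $Q_k(b,\tau^0)>Q_k(b^0,\tau^0)$ whenever $b_{[k-1]}=b^0_{[k-1]}$ and $b_{[k]}\ne b^0_{[k]}$.*

*Then the conclusions of Theorem 2(a) hold.*

*Proof.* Since every $\gamma_k<1$, $n^{-1}(\ell-c_n)$ converges uniformly in probability to $\sum_i(\int p_i)\{\log\tau_i^2+(\tau_i^0/\tau_i)^2\}$. This has the unique minimizer $\tau^0$, which proves the first assertion.

Assume inductively that $b_{[k-1]}$ is estimated consistently. Fix $\varepsilon>0$ and use the maximum norm. By (ii), continuity and compactness, there are $\delta,\eta>0$ such that $Q_k(b,\tau)\ge Q_k(b',\tau)+2\eta$ whenever

$$|b_{[k-1]}-b^0_{[k-1]}|\le\delta,\quad|b_{[k]}-b^0_{[k]}|\ge\varepsilon,\quad|b'-b^0|\le\delta,\quad|\tau-\tau^0|\le\delta.$$

Choose $\delta$ small enough that all such $b'$ lie in $\mathcal B$. If also $b'_{[k-1]}=b_{[k-1]}$, the terms of (5) before level $k$ are identical at $b$ and $b'$. Those after level $k$ are uniformly $o_p(n^{\gamma_k})$. With probability tending to one, therefore,

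$$\ell(b,\phi,\tau)\ge\ell(b',\phi,\tau)+\eta n^{\gamma_k}$$

for all such pairs and all $\phi$.

This excludes such a $b$ as a joint estimator. It also excludes it as a two-stage estimator, because $b'$ can retain the preliminary diagonal entries. For the posterior, integrate the likelihood inequality over the remaining coordinates of $b$ and $b'$, and then over $(b_{[k-1]},\phi,\tau)$. The set of such $(b,\tau)$ has posterior probability at most $c\exp(-\eta n^{\gamma_k}/2)$. This completes the induction. ∎

## S2. Proofs

**Proof of Theorem 1.**

*Step 1: operator form.* Let $m_{ij}$ be the Fourier multiplier

$$m_{ij}(\omega)=b_{ij}\{(1+|\omega|^2)/(\phi_{ij}^2+|\omega|^2)\}^{(\alpha_i+\alpha_j)/2},$$

so that $C_{ij}(s,s')=\langle g_{i,s},m_{ij}g_{j,s'}\rangle$. It is Lipschitz in $\theta$, uniformly in $\omega$. It tends to $b_{ij}$ at infinity and so has symbol $b_{ij}$. Its clique matrices are uniformly p.d., by compactness of $\Theta\times(\mathbb R^d\cup\{\infty\})$.

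Let $R$ be the covariance selection of the blocks $P_im_{ij}P_j$ on the finite-dimensional space $\bigoplus_i\operatorname{ran}P_i$, extended by the identity on the orthogonal complement. Formula (3) holds for $R$ and bounds $\|R^{-1}\|$ uniformly. Positivity gives $\|R\|\le\sum_i\|R_{ii}\|\le c$. By (3) and Lemma S2(a), $R$ is uniformly Lipschitz in $\theta$ and has symbol $\tilde B$ at every level.

Covariance selection commutes with block-diagonal changes of basis. Hence $M_{ij}(s,s')=\langle g_{i,s},R_{ij}g_{j,s'}\rangle$ for $s,s'\in\mathcal L$. Let $G$, $T$, $Y$ and $D$ be block diagonal, with blocks $G_i$, $T_i$, $Y_i$ and $\tau_i^2I$. The working covariance of $y$ is $GRG^*+D$. Its true covariance is $GR^0G^*+D^0$, where $R^0=(m^0_{ij})$ is bounded and has symbol $B^0$.

*Step 2: normalization.* The map $G_i^*(G_iG_i^*)^{-1/2}$ is an isometry onto $\operatorname{ran}T_i$. Transform the data, independently of $\theta$, by

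$$z_i=(I+T_i)^{-1/2}G_i^*(G_iG_i^*)^{-1/2}y_i(\mathcal S_i).$$

The working and true covariances of $z$ are the restrictions to $\operatorname{ran}T$ of

$$\Gamma=YRY+D(I-Y^2),\qquad\Gamma^0=YR^0Y+D^0(I-Y^2).$$

The norms of $\Gamma$, $\Gamma^{-1}$ and $\Gamma^0$ are uniformly bounded.

Put $\bar\tau_i^2=\|z_i\|^2/|\mathcal S_i|$. Its mean is $(\tau_i^0)^2+O(n^{-1}\operatorname{tr}Y_i^2)$ and its variance is $O(n^{-1})$. It is consistent by Lemma S2(c), applied at the level of $i$.

Factor the likelihood into the conditional densities of $z_V$ given $z_U$, one for each level. With

$$\beta=R_{VU}Y_U\Gamma_{UU}^{-1},\qquad\Xi=R_{VV}-D_V-\beta Y_UR_{UV},$$

the residual $z'=z_V-Y_V\beta z_U$ has working covariance $\Psi=D_V+Y_V\Xi Y_V$. As a Schur complement of $\Gamma_{WW}$, $\Psi$ is uniformly p.d. We obtain (5) with

$$NQ_{k,n}=\log\det(D_V^{-1}\Psi)+\langle z',\Psi^{-1}z'\rangle-\langle z_V,D_V^{-1}z_V\rangle.$$

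This depends only on $\tau$ and the working law of $z_W$, which proves (a).

*Step 3: the mean.* The true covariance of $z'$ is $\Psi^0=D_V^0+Y_V\Xi^0Y_V$, where

$$\Xi^0=R^0_{VV}-D^0_V-\beta Y_UR^0_{UV}-R^0_{VU}Y_U\beta^*+\beta\Gamma^0_{UU}\beta^*.$$

Dropping the subscript $V$, the expectation of $NQ_{k,n}$ is the sum of

$$\log\det(D^{-1}\Psi)=\int_0^1\operatorname{tr}\{Y\Xi Y(D+aY\Xi Y)^{-1}\}\,da$$

and

$$\operatorname{tr}(\Psi^{-1}\Psi^0-D^{-1}\Gamma^0)=\operatorname{tr}\big[YD^{-1}\{(\Xi^0-R^0+D^0)Y-\Xi Y\Psi^{-1}\Psi^0\}\big].$$

Each term contains two factors $Y_V$, with $\|Y_V\|_{\mathrm{HS}}^2=O(N)$. Its other factors are uniformly bounded, uniformly Lipschitz in $\theta$, and have symbols. By Lemma S3, the mean of $Q_{k,n}$ converges to the integral $Q_k$ of the same expressions with operators replaced by symbols. The means are uniformly Lipschitz, so the convergence is uniform and $Q_k$ is continuous.

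*Step 4: fluctuations.* The random part of $NQ_{k,n}$ is a quadratic form $\langle z_W,\Omega_\theta z_W\rangle$. Since $\Psi^{-1}-D^{-1}=-D^{-1}Y\Xi Y\Psi^{-1}$, every block of $\Omega_\theta$ contains a factor $Y_V$. Hence

$$\|\Omega_\theta\|_{\mathrm{HS}}\le cN^{1/2},\qquad\|\Omega_\theta-\Omega_{\theta'}\|_{\mathrm{HS}}\le cN^{1/2}|\theta-\theta'|.$$

For each finite $a\ge2$, the $L^a$ norm of the centred Gaussian quadratic form with operator $\Omega$ is at most $c_a\|\Gamma^0\|\,\|\Omega\|_{\mathrm{HS}}$. Take $a>\dim\theta$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) shows that $Q_{k,n}$ differs from its mean by $O_p(N^{-1/2})$, uniformly on $\Theta$.

*Step 5: the limit.* By Lemma S2(b), $Y_U$ has symbol $I$. The symbols of $\beta$, $\Xi$ and $\Xi^0$ are therefore

$$\tilde B_{VU}\tilde B_{UU}^{-1},\qquad Z\tilde B_{WW}Z^{\mathrm T}-D_V,\qquad ZB^0_{WW}Z^{\mathrm T}-D^0_V.$$

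None involves $\phi$, which completes (b). With $t=\operatorname{diag}(t_i)_{i\in V}$, the symbol of $\Psi$ is

$$(I+t)^{-1/2}(D_V+t^{1/2}Z\tilde B_{WW}Z^{\mathrm T}t^{1/2})(I+t)^{-1/2},$$

and similarly for $\Psi^0$. Put $\zeta=|\xi|^{-2\alpha}$. Up to a constant free of $b$,

$$Q_k(b,\tau^0)=\int_{\mathcal D\times\mathbb R^d}\big[\log\det(I+\zeta H)+\operatorname{tr}\{\zeta(I+\zeta H)^{-1}(H^0-H)\}\big]\,d\mu.\tag{S6}$$

By scaling, $(2\pi)^{-d}\int\log(1+\zeta a)\,d\xi=\kappa a^\gamma$ for $a>0$, with $0<\kappa<\infty$. Differentiation gives $(2\pi)^{-d}\int\zeta(1+\zeta a)^{-1}d\xi=\kappa\gamma a^{\gamma-1}$. Applying these identities to the eigenvalues of $H$ proves (c). ∎

**Proof of Corollary 1.** By Lemma S5, $\hat\tau\to\tau^0$ in probability. By Theorem 1, $\hat b$ minimizes a function of $b$ that converges uniformly in probability to $\kappa_1J_1$ plus a constant. Compactness gives the claim. ∎

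We shall use the following form of Klein's inequality. If the p.d. matrices $X$ and $X^0$ have orthonormal eigenpairs $(x_a,u_a)$ and $(x^0_{a'},u^0_{a'})$, expanding the traces in (6) gives

$$d_\gamma(X^0\|X)=\sum_{a,a'}(u_a^{\mathrm T}u^0_{a'})^2\,d_\gamma(x^0_{a'}\|x_a).\tag{S7}$$

By strict concavity of $x^\gamma$, this is nonnegative and vanishes only when $X=X^0$.

**Proof of Theorem 2.**

*Part (a).* We verify the conditions of Lemma S5. If a chordless path had its ends in $W_k$ and a nonempty interior outside $W_k$, its smoothest vertex would violate Definition 1. Lemma S4 and Theorem 1(a) therefore give (i). Lemma S4 also shows that $(\tilde B_{WW})^{-1}$ vanishes at the non-edges of $\mathcal G_W$.

Each vertex of $V$ has a complete closed neighbourhood in $\mathcal G_W$, so adjacent vertices of $V$ have the same closed neighbourhood. Thus $V$ splits into mutually non-adjacent classes $A$. Each has a common set of neighbours $\partial A\subset U$, and $A\cup\partial A$ is complete.

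By the zeros of $(\tilde B_{WW})^{-1}$, the matrix $Z\tilde B_{WW}Z^{\mathrm T}$ is block diagonal over the classes. Moreover, the working regression of $A$ on $U$ involves only $\partial A$. Let $\beta_A$ and $\Sigma_A$ be its coefficient and residual covariance. Let $\beta_A^0$ and $\Sigma_A^0$ be those of the regression of $A$ on $\partial A$ under $B^0$. The corresponding diagonal block of $ZB^0_{WW}Z^{\mathrm T}$ is

$$\Sigma_A^0+(\beta_A-\beta_A^0)B^0_{\partial A,\partial A}(\beta_A-\beta_A^0)^{\mathrm T}.$$

Since $H^{\gamma-1}$ is block diagonal and p.d., (4) and (S7) give

$$J_k(b)\ge\sum_A\int_{\mathcal D}\operatorname{tr}\{(\Delta_A\Sigma^0_A\Delta_A)^\gamma\}\,dx=J_k(b^0).$$

Equality requires $\beta_A=\beta_A^0$ and $\Sigma_A=\Sigma_A^0$ for every class. Together with $b_{[k-1]}=b^0_{[k-1]}$, these imply $b_{[k]}=b^0_{[k]}$. This is (ii).

*Part (b).* Call a chordless path $v_0,\dots,v_l$ with $l\ge2$ a *$k$-bridge* if its ends lie in $W_k$ and its interior lies outside $U_k$. A violation of Definition 1 supplies a bridge. Choose one with $k$ minimal and then with $l$ minimal.

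Minimality of $k$ implies that at least one end lies in $V$, and that Lemma S4 applies to $U$. No edge of the bridge lies within $U$. Hence

$$Q_{1,n},\dots,Q_{k-1,n}\text{ do not depend on the coefficients of the bridge edges.}\tag{S8}$$

If $l\ge3$, an interior vertex in $V$ would give a shorter $k$-bridge. So either the bridge meets $W$ only at its ends, or $l=2$ and $v_1\in V$.

The function $J_k$ depends on $B^0$ only through $\operatorname{tr}\{\Pi(b)B^0_{WW}\}$, where $\Pi(b)=\gamma\int_{\mathcal D}Z^{\mathrm T}\Delta H^{\gamma-1}\Delta Z\,dx$. Let $\Upsilon$ be the diagonal matrix equal to zero on $U$ and to $\zeta^{-1}\Delta^{-2}$ on $V$. The scaling identity following (S6) and block inversion give

$$\kappa\Pi(b)=\int_{\mathcal D\times\mathbb R^d}\{(\tilde B_{WW}+\Upsilon)^{-1}-[\tilde B_{UU}^{-1}]\}\,d\mu.\tag{S9}$$

For $0\le\rho<1$, let $b(\rho)$ have unit diagonal, the value $\rho$ on the bridge edges, and zero on all other edges. As the bridge is chordless, $\tilde B$ then has entries $\rho^{|a-a'|}$ at $(v_a,v_{a'})$ and is the identity elsewhere.

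The padded term in (S9) vanishes at $(v_0,v_l)$, because one end lies in $V$. By cofactors, the $(v_0,v_l)$ entry of the integrand is a positive multiple of

$$-\rho^{\,l}\quad\text{in the first case},\qquad\rho^2-\rho^2(1+\Upsilon_{v_1v_1})\quad\text{in the second}.$$

Thus $\Pi_{v_0v_l}\{b(\rho)\}$ is zero at $\rho=0$ and negative for $\rho>0$. It follows that $\partial\Pi_{v_0v_l}/\partial b_{ij}\ne0$ at some $b(\rho)$, for some bridge edge $(i,j)$.

Let $\varphi(B^0)$ be $\partial J_k/\partial b_{ij}$ evaluated at $b=b^0$. It is real analytic on the p.d. cone, because the integrand in (4) is jointly analytic in $(b,B^0,\Delta)$ and $\Delta(x)$ ranges over a compact set of p.d. matrices. Its derivative in the non-edge entry $b^0_{v_0v_l}$ is $2\,\partial\Pi_{v_0v_l}/\partial b_{ij}$, which is nonzero at $B^0=\tilde B\{b(\rho)\}$. The zero set of $\varphi$ is therefore relatively closed and Lebesgue-null.

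Suppose that $\varphi(B^0)\ne0$. There are a small shift $a$ in the coordinate $b_{ij}$ and numbers $\varepsilon,\eta>0$ such that

$$b+a\in\mathcal B,\qquad Q_k(b+a,\tau)\le Q_k(b,\tau)-2\eta$$

whenever $|b-b^0|\le\varepsilon$ and $|\tau-\tau^0|\le\varepsilon$. By (S8) and Theorem 1, with probability tending to one,

$$\ell(b+a,\phi,\tau)\le\ell(b,\phi,\tau)-\eta n^{\gamma_k}$$

throughout this neighbourhood and for all $\phi$. Neither estimator can then lie in it. Its posterior probability is at most $c\exp(-\eta n^{\gamma_k}/2)$, by comparison with its translate. Consistency for $\tau$ completes the proof. ∎

**Proof of Corollary 2.** Put $J(b)=d_\gamma(B^0\|\tilde B)$. When $B^0=I$, the identity is the unique minimizer, and

$$J=\tfrac12\gamma(1-\gamma)\operatorname{tr}\{(\tilde B-I)^2\}+O(\|\tilde B-I\|^3).$$

For a non-edge $(i,l)$, expand the equation $(\tilde B^{-1})_{il}=0$ about the identity. Up to third-order terms, both $\tilde B_{il}$ and $\{(\tilde B-I)^2\}_{il}$ equal $\sum_jb_{ij}b_{jl}$, the sum being over common neighbours. To the same order,

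$$(\tilde B^{\gamma-1})_{il}=-\tfrac12\gamma(1-\gamma)\sum_jb_{ij}b_{jl}.\tag{S10}$$

In particular, at $B^0=I$ the Hessian of $J$ at the identity is diagonal. Its entries are $2\gamma(1-\gamma)$ for edges and $\gamma(1-\gamma)$ for vertices. Compactness and local strict convexity give a unique minimizer $b^\dagger$ for small $\varepsilon$, and Corollary 1 gives convergence to it.

Write $B^0=\tilde B(b^0)+X$. The matrix $X$ is supported on non-edges, where $X_{il}=b^0_{il}+O(\varepsilon^2)$. Up to a constant,

$$J(b)=d_\gamma\{\tilde B(b^0)\|\tilde B\}+\gamma\operatorname{tr}(\tilde B^{\gamma-1}X).$$

The first term has zero gradient at $b^0$. By (S10), the derivative of the second at $b^0$ in an edge coordinate is

$$-\gamma^2(1-\gamma)\sum_lb^0_{il}b^0_{jl}+O(\varepsilon^3),$$

with the sum as in (7). In a vertex coordinate it is $O(\varepsilon^3)$. Hence $b^\dagger-b^0=O(\varepsilon^2)$, and the Hessian between these points is within $O(\varepsilon)$ of the diagonal one. Solving $\nabla J(b^\dagger)=0$ gives the result. ∎

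**Proof of Proposition 1.** Let $u^0$ be the normalized indicator vector of the leaves, and put $x^0=1+(q-2)\rho$. At the point of $\mathcal B$ specified in the statement, $\tilde B$ and $B^0$ agree on the contrasts among the leaves. On the span of the hub coordinate and $u^0$, they are respectively

$$\begin{pmatrix}1&\{(q-1)\rho\}^{1/2}\\\{(q-1)\rho\}^{1/2}&x^0\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&x^0\end{pmatrix}.$$

The first matrix has determinant $1-\rho$. One of its eigenvalues is $x^0+O(1)$ and the other has exact order $q^{-1}$. Its eigenvectors make an angle $O(q^{-1/2})$ with the axes. By (S7), the divergence at this point is $O(q^{1-\gamma})$. Since $\gamma>1/2$, the divergence at $b^\dagger$ is $o(q^\gamma)$.

At $b^\dagger$, write $\tilde B=\operatorname{diag}(0,v_2,\dots,v_q)+aa^{\mathrm T}$, where $a_i=b^\dagger_{1i}/(b^\dagger_{11})^{1/2}$. The $v_i$ are positive and bounded, so all eigenvalues $x_j$ of $\tilde B$ except the largest are bounded. The terms of (S7) involving $u^0$, divided by $(x^0)^\gamma$, give

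$$\sum_j(u_j^{\mathrm T}u^0)^2\,d_\gamma(1\|x_j/x^0)\to0.$$

Thus the largest eigenvalue is asymptotic to $x^0$, and the squared inner product of its eigenvector with $u^0$ tends to one. Consequently $\|aa^{\mathrm T}/x^0-u^0u^{0\mathrm T}\|\to0$, and

$$\min_\pm q^{-1}\sum_{i\ge2}(a_i\pm\rho^{1/2})^2\to0.$$

The eigenspace of $B^0$ for $1-\rho$ has codimension two. All but at most four of the $u_j$ therefore have squared projection at least $1/2$ on it. Since (S7) is $o(q)$, the empirical distribution of the $x_j$ converges to the point mass at $1-\rho$. By rank-one interlacing, so does that of the $v_i$. The claim follows because $r^\dagger_{1i}=a_i/(v_i+a_i^2)^{1/2}$ and $|r^\dagger_{1i}|\le1$. ∎

**Proof of Proposition 2.** On any graph, covariance selection exists uniquely on the open convex set of partial matrices that have a p.d. completion (Dempster, 1972). Consider the map sending a p.d. precision matrix supported on $\bar E$ to the entries of its inverse on $\bar E$. Its derivative is nonsingular, because $-\log\det$ has a p.d. Hessian. By the inverse function theorem, covariance selection is analytic, and hence Lipschitz on compact sets.

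In Step 1 of the proof of Theorem 1, put $m_{ij}=f_{ij}(1+|\omega|^2)^{(\alpha_i+\alpha_j)/2}$. Let $R$ be the Fourier multiplier given by the covariance selection of $\{m_{ij}(\omega)\}$. Then $R$ and $R^{-1}$ are uniformly bounded, and $R$ is uniformly Lipschitz with symbol $\tilde B$. The working covariance is again $GRG^*+D$. The remaining steps use nothing else about $R$.

Lemma S4 applies at each frequency, and the proof of Theorem 2 does not otherwise use decomposability. ∎

**Proof of Theorem 3.** Apply Theorem 1 to the complete graph on each clique and separator. Every vertex lies in one more clique than separator, and $\bar\tau_i$ depends only on $y_i$. Hence $\ell^{\mathrm R}$ has the form (5), with uniform limits $Q_k^{\mathrm R}$, and condition (i) of Lemma S5 holds.

For a complete set $A\subset W$, let $B_{AA}=(b_{ij})_{i,j\in A}$ and define

$$F_A(b)=\log\det(B_{AA}+\Upsilon_{AA})+\operatorname{tr}\{(B_{AA}+\Upsilon_{AA})^{-1}(B^0_{AA}+\Upsilon_{AA})\},$$

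with $\Upsilon$ as in (S9) and $F_\emptyset=0$. By block inversion, the integrand of (S6) for a clique $K$ is $F_{K\cap W}-F_{K\cap U}$, up to terms free of $b$. The same holds for separators.

Let $X_b$ be the covariance selection on $\mathcal G_W$ of the entries $b_{ij}+\Upsilon_{ij}$. The complete sets $K\cap W$ cover the vertices and edges of $\mathcal G_W$. They have the running intersection property, with separators $S\cap W$. The corresponding factorization of the Gaussian density gives

$$\sum_KF_{K\cap W}(b)-\sum_SF_{S\cap W}(b)=\log\det X_b+\operatorname{tr}(X_b^{-1}X_{b^0}).$$

If $b_{[k-1]}=b^0_{[k-1]}$, the terms indexed by subsets of $U$ are the same at $b$ and $b^0$. Therefore

$$Q^{\mathrm R}_k(b,\tau^0)-Q^{\mathrm R}_k(b^0,\tau^0)=2\int_{\mathcal D\times\mathbb R^d}\mathrm{KL}\{N(0,X_{b^0})\,\|\,N(0,X_b)\}\,d\mu,$$

where KL denotes Kullback–Leibler divergence. The integrand is strictly positive unless $b_{[k]}=b^0_{[k]}$. Condition (ii) holds, and Lemma S5 completes the proof. ∎
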